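\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{kor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\Ynd}{Y_{\mathrm{nd}}}
\newcommand{\Bound}{\textup{\textsc{Bound}}}
\newcommand{\Eff}{\textup{\textsc{Efficiency}}}
\newcommand{\Enum}{\textup{\textsc{Enumeration}}}

\title{Ordinal Optimization with Arbitrarily Many Categories:\\ A Matroid Dichotomy for Classes Closed under Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

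\begin{document}
\maketitle

\begin{abstract}
An ordinal objective sorts the elements of a ground set into $K$ ordered categories. On the bases of a matroid it has a single non-dominated point, which the greedy algorithm finds. We prove a converse for the case that $K$ is part of the input.

Suppose that a class of set systems has one member whose minimal feasible sets are not the bases of a matroid. If the class is closed under direct sums, then testing efficiency is coNP-hard. If it is closed under parallel extensions and 2-sums, then one ordinal objective can reproduce, up to a few recognizable extra points, the non-dominated set of any multi-objective 0/1 linear program with unary coefficients. In this case there is no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$, and under the Exponential Time Hypothesis (ETH) the exponent of the running time must grow linearly in $K$. The same lower bounds hold for ordinal shortest paths, assignments, arborescences and $s$--$t$ cuts. Two quasi-polynomial algorithms show that the closure assumptions matter. In particular, all ordinally efficient global cuts of a connected multigraph with $n$ edges can be listed in time $n^{O(\log n)}$, and this bound is tight.
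\end{abstract}

\section{Introduction}

In many combinatorial problems the elements carry grades instead of costs. The legs of a route may be rated as harmless, doubtful or dangerous, without any agreement on how many doubtful legs outweigh a dangerous one. Ordinal optimization then asks for the solutions that cannot be improved grade by grade. A solution with two medium elements and a solution with one bad element are incomparable, so that both may have to be reported.

Polynomial time algorithms for a fixed number $K$ of categories were given by \citet{Schaefer20} for shortest paths and by \citet{Schaefer21} for knapsack problems. \citet{KSS21} study matroids. They combine an ordinal objective with a sum objective and solve the resulting problem on a matroid of rank $r$ by $O(r^{K-1})$ matroid intersections; see \citet{Gorski21} and \citet{Fukuda25} for related models. They also show that the purely ordinal problem has exactly one non-dominated point for every $K$, a property of matroids that goes back to \citet{Gale68}. As a topic for further work they name the comparison of ordinal objectives with sum objectives. One direction of this comparison is known, since an ordinal objective can be rewritten as $K$ sum objectives with nested 0/1 coefficients \citep{KSS23}.

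These $K$ objectives are very special, and every element still carries only one grade. One may therefore hope that the dependence on $K$ can be removed for paths or assignments as well, or at least for feasible sets that differ only slightly from matroids. The classical characterization of matroids by the greedy algorithm \citep{Gale68,Edmonds71} does not exclude this, because it concerns one particular algorithm.

In this paper we show that matroids mark the boundary for all algorithms, under closure assumptions that matroids themselves satisfy. Call a set system \emph{matroidal} if its minimal feasible sets are the bases of a matroid, and fix any system that is not.
\begin{itemize}
\item On direct sums of copies of this one system, it is coNP-complete to test a solution for efficiency, and NP-complete to decide whether a given ordinal bound can be met.
\item With parallel extensions and 2-sums in place of direct sums, one ordinal objective simulates any number of sum objectives and linear equations with unary coefficients. This excludes output-polynomial algorithms unless $\mathrm{P}=\mathrm{NP}$. Under ETH, an exponent linear in $K$ is needed even on instances with at most $K$ non-dominated points.
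\end{itemize}
Both lower bounds apply to shortest paths, assignments, arborescences and $s$--$t$ cuts. Global cuts are not closed under direct sums, and we show that they form an intermediate case of complexity $n^{\Theta(\log n)}$. All hardness results carry over to models with an additional sum objective, which can be set to zero. The closest earlier lower bound that we know is due to \citet{Boekler17}. It rules out output-polynomial algorithms for shortest paths with general sum objectives, and we borrow from it the idea of adding solutions that dominate all unwanted outcomes.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:dicho} states the dichotomy and shows that every non-matroidal system contains the choice between two medium elements and a bad one. Direct sums are treated in Section~\ref{sec:direct}, and the simulation of sum objectives in Section~\ref{sec:universal}. Section~\ref{sec:closure} contains the two quasi-polynomial algorithms, and Section~\ref{sec:concl} names what remains open.

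\section{Preliminaries}\label{sec:prelim}

We first introduce the operations on set systems, then ordinal dominance, and finally the computational problems. For standard facts on matroids and on combinatorial optimization we refer to \citet{Oxley11} and \citet{Schrijver03}.

\subsection{Set Systems and Matroids}

A \emph{set system} is a non-empty family $\F$ of subsets of a finite ground set $E=E(\F)$. Its members are called \emph{feasible}, and $n=|E|$. We write $B+e$ for $B\cup\{e\}$ and $B-e$ for $B\setminus\{e\}$. The system is \emph{matroidal} if its inclusion-wise minimal members are the bases of a matroid. If all feasible sets have the same size, this just says that $\F$ is the family of bases of a matroid.

Let $\F_1$ and $\F_2$ have disjoint ground sets. We use three operations.
\begin{itemize}
\item \textbf{direct sum}: The feasible sets are $B_1\cup B_2$ with $B_1\in\F_1$ and $B_2\in\F_2$.
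\item \textbf{parallel extension} of $\F_1$ at $e$: A new element $e'$ is added, together with the feasible sets $B-e+e'$ for all $B\in\F_1$ with $e\in B$.
\item \textbf{2-sum} at $e_1\in E(\F_1)$ and $e_2\in E(\F_2)$, where $e_i$ lies in some but not in all members of $\F_i$: The elements $e_1,e_2$ are removed. The feasible sets are $(B_1\cup B_2)\setminus\{e_1,e_2\}$, where $B_i\in\F_i$ and exactly one of $e_1\in B_1$ and $e_2\in B_2$ holds.
\end{itemize}
For families of bases these are the usual matroid operations. Hence the class of all matroids is closed under each of them. Classes are always assumed to be closed under renaming elements.

\subsection{Ordinal Optimization}

An \emph{ordinal objective} is a map $o\colon E\to\{1,\dots,K\}$, where category $1$ is the best. The \emph{tail counts} of a set $B$ are
\[
N_t(B)=|\{e\in B: o(e)\ge t\}|,\qquad t=1,\dots,K,
\]
and $N(B)=(N_1(B),\dots,N_K(B))$ is its \emph{outcome}. We consider the problem
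\begin{equation}\label{OP}\tag{OP}
\min\ N(B)\quad\text{s.\,t.}\quad B\in\F .
\end{equation}
Vectors are compared component-wise. A set $B$ \emph{dominates} $B'$ if $N(B)\le N(B')$ and $N(B)\ne N(B')$. A feasible set that is dominated by no feasible set is \emph{efficient}, and the outcomes of the efficient sets form the \emph{non-dominated set} $\Ynd$. Efficient sets are minimal, because $N_1(B)=|B|$. Unused categories do not affect dominance, so algorithms may assume $K\le n$.

Let $o_{[i]}(B)$ be the $i$-th largest category in $B$, with $o_{[i]}(B)=0$ for $i>|B|$. Then $N_t(B)\ge i$ if and only if $o_{[i]}(B)\ge t$, and therefore
\begin{equation}\label{eq:sorted}
N(B)\le N(B')\iff o_{[i]}(B)\le o_{[i]}(B')\ \text{ for all } i .
\end{equation}
For sets of equal size this is the dominance relation of \citet{KSS21}.

A \emph{valuation} is a sequence of real numbers $0\le\nu_1<\dots<\nu_K$. We put $\nu(B)=\sum_{e\in B}\nu_{o(e)}$.

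\begin{lem}\label{lem:val}
Let $B$ minimize a valuation $\nu$ over $\F$, and let $B'\in\F$ satisfy $N(B')\le N(B)$. Then $B'$ also minimizes $\nu$, and $N_t(B')=N_t(B)$ for all $t\ge2$. If $\nu_1>0$, then $B$ is efficient.
\end{lem}
\begin{proof}
With $\nu_0=0$ we have $\nu(B)=\sum_t(\nu_t-\nu_{t-1})N_t(B)$. All coefficients are non-negative, and only the first one can vanish.
\end{proof}

\subsection{Computational Problems}

We study three tasks for \eqref{OP}. Unless stated otherwise, $K$ is part of the input.
\begin{itemize}
\item \Bound: Given $u\in\mathbb{Z}^K$, decide whether some feasible $B$ has $N(B)\le u$. This is the feasibility question of an $\varepsilon$-constraint scalarization.
\item \Eff: Decide whether a given feasible set is efficient.
\item \Enum: List $\Ynd$.
\end{itemize}
An algorithm for \Enum\ is \emph{output-polynomial} if it runs in time $(n+|\Ynd|)^{O(1)}$. It is \emph{output-quasi-polynomial} if it runs in time $\exp\bigl((\log(n+|\Ynd|))^{O(1)}\bigr)$.

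A matroidal system is given by an independence oracle for its matroid. The lower bounds use no oracles. Their instances are graphs, or they are built from copies of one fixed system and are given by the list of operations. The lower bounds thus hold for every encoding that can be computed from this list in polynomial time.

We use ETH in the following form \citep{IPZ01}: there is a $\delta>0$ such that no deterministic algorithm decides 3-SAT with $M$ clauses in time $O(2^{\delta M})$.

\section{Matroidal and Non-matroidal Systems}\label{sec:dicho}

In this section we state the main result, prove its easy part, and isolate the structure on which the remaining parts rely.

\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
Let $\CC$ be a class of set systems.
\begin{enumerate}
\item[(a)] If all members of $\CC$ are matroidal, then always $|\Ynd|=1$, and \Bound, \Eff\ and \Enum\ can be solved in polynomial time.
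\item[(b)] Let $\CC$ have a non-matroidal member and be closed under direct sums. Then \Bound\ is NP-hard and \Eff\ is coNP-hard on $\CC$. For each fixed $K\ge3$ there are arbitrarily large instances with $|\Ynd|=\Omega(n^{K-2})$.
\item[(c)] Let $\CC$ have a non-matroidal member and be closed under parallel extensions and 2-sums. Then \Enum\ on $\CC$ has no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$. Under ETH it has no output-quasi-polynomial algorithm, and there is a $c>0$ such that for no fixed $K\ge4$ it can be solved in time $O((n+|\Ynd|)^{cK})$.
\end{enumerate}
\end{theorem}

Part (a) is known \citep{Gale68,KSS21}. If the greedy algorithm scans the elements from the best category to the worst, then its basis contains a basis of $\{e:o(e)<t\}$ for every $t$. It thus minimizes all tail counts at once, which settles all three tasks. Part (b) follows from Theorems~\ref{thm:count} and~\ref{thm:direct}, and part (c) is proved in Section~\ref{sec:conseq}.

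\begin{rem}
On matroids, \Bound\ and \Eff\ remain polynomial for unbounded $K$ when a sum objective $w$ is added. For $u\ge0$, the sets $B$ with $N(B)\le u$ are the independent sets of a laminar matroid. One weighted matroid intersection therefore minimizes $w$ over the bases that meet the bound. To test a basis $B$ for efficiency, it suffices to do this for $u=N(B)$ and for the $K$ vectors obtained by lowering one entry by $1$.
\end{rem}

\subsection{Two Medium Elements or One Bad Element}

The next lemma is a variant of the standard argument that the greedy algorithm fails outside matroids \citep{Edmonds71}. We need a version that controls all feasible sets and their sizes.

\begin{lem}\label{lem:obstruction}
Let $\F$ be non-matroidal, and let $r$ be the smallest size of a feasible set. Then $E(\F)$ is a disjoint union $C\cup\{a,b\}\cup X$ with $a\ne b$, and there is an $x\in X$, such that the following holds.
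\begin{enumerate}
\item[(i)] There is a feasible set $P$ with $x\in P\subseteq C+x$ and $|P|=r$.
\item[(ii)] Some feasible set is disjoint from $X$.
\item[(iii)] Every feasible set disjoint from $X$ contains both $a$ and $b$.
\end{enumerate}
\end{lem}
\begin{proof}
We claim that there are feasible sets $P$ and $B$ with $|P|=r$, and an $x\in P\setminus B$, such that $P-x+y$ is infeasible for all $y\in B\setminus P$. Suppose not. Given any feasible $B$, repeated exchanges then turn a feasible set of size $r$ into a feasible subset of $B$ of size $r$. Hence the minimal feasible sets are exactly those of size $r$, and they satisfy the basis exchange axiom. This contradicts the assumption on $\F$.

Let $W\subseteq B\setminus P$ be inclusion-wise minimal such that $(P-x)\cup W$ contains a feasible set. Such a set exists because $B\subseteq(P-x)\cup(B\setminus P)$. The definition of $r$ excludes $W=\emptyset$, and the choice of $x$ excludes $|W|=1$. Choose distinct $a,b\in W$, put $C=(P-x)\cup(W\setminus\{a,b\})$, and let $X$ be the complement of $(P-x)\cup W$. Then $x\in X$, and (i) and (ii) hold. Property (iii) follows from the minimality of $W$.
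\end{proof}

From now on $Q$ denotes a smallest feasible set disjoint from $X$, and we write $|Q|=r+\kappa$ with $\kappa\ge0$.

\begin{example}\label{ex:arb}
The digraph with arcs $su,uv,sv,vu$ has three spanning arborescences rooted at $s$, namely $\{su,uv\}$, $\{sv,vu\}$ and $\{su,sv\}$. We can take $X=\{x\}=\{su\}$, $C=\{uv\}$ and $\{a,b\}=\{sv,vu\}$. If $C$ is good, $a$ and $b$ are medium, and $x$ is bad, then the first two arborescences are efficient and incomparable.
\end{example}

\begin{theorem}\label{thm:count}
Let $\F$ be non-matroidal, $K\ge3$ and $\ell\ge1$. The direct sum of $(K-2)\ell$ copies of $\F$ has an ordinal objective with $K$ categories and $|\Ynd|\ge(\ell+1)^{K-2}$.
\end{theorem}
\begin{proof}
For each $t=2,\dots,K-1$ take $\ell$ copies of \emph{type} $t$, in which $C$ has category $t-1$, the elements $a,b$ have category $t$, and $X$ has category $t+1$. Define
\[
\nu_1=1,\qquad\nu_2=2,\qquad\nu_{t+1}=2\nu_t+(\kappa-1)\nu_{t-1}.
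\]
By induction this sequence is strictly increasing. In a copy of type $t$,
\[
\nu(P)=(r-1)\nu_{t-1}+\nu_{t+1}=(r+\kappa-2)\nu_{t-1}+2\nu_t=\nu(Q).
\]
A feasible set that meets $X$ has value at least $\nu(P)$. Any other feasible set has value at least $\nu(Q)$ by Lemma~\ref{lem:obstruction}(iii). By Lemma~\ref{lem:val}, every choice of $P$ or $Q$ in each copy is therefore efficient. For type $t$, the last non-zero entry of $N(P)-N(Q)$ has index $t+1$, so these $K-2$ vectors are linearly independent. Hence the outcome determines how many copies of each type use $P$.
\end{proof}

The exponent is best possible when all feasible sets have the same size. In that case a non-dominated point is determined by $N_2,\dots,N_{K-1}$, so that $|\Ynd|\le(n+1)^{K-2}$.

\section{Ordinal Optimization on Direct Sums}\label{sec:direct}

The summands of a direct sum interact only through the categories. We choose the categories so that $P$ and $Q$ tie under one valuation in every copy. Lemma~\ref{lem:val} then turns the inequalities of the dominance relation into equations, and these equations couple the copies. The use of numerical labels follows the classical reductions to number problems in \citet{GJ79}.

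\begin{theorem}\label{thm:direct}
Let $\F$ be a fixed non-matroidal system. On direct sums of copies of $\F$, \Bound\ is NP-complete and \Eff\ is coNP-complete.
\end{theorem}
\begin{proof}
Membership in NP and in coNP is clear. We reduce from three-dimensional matching \citep{GJ79}. An instance consists of a set $U=\{1,\dots,3m\}$, partitioned into sets $U_1,U_2,U_3$ of size $m$, and of triples $S_1,\dots,S_k$ with one element from each part. The question is whether some of the triples partition $U$. We add the set $S_0=U$, and we call $z=(z_0,\dots,z_k)\in\{0,1\}^{k+1}$ a \emph{cover} if $\sum_{j:\,i\in S_j}z_j=1$ for all $i\in U$. The vector $z^*=(1,0,\dots,0)$ is a cover. The instance is solvable if and only if there is a cover with $z_0=0$.

\emph{Labels.} Put $\tau_i=1$, $m+1$ or $-(m+2)$ for $i$ in $U_1$, $U_2$ or $U_3$, respectively. List $S_j$ as $i(j,1),\dots,i(j,|S_j|)$, first the elements of $U_1$, then those of $U_2$, then those of $U_3$. Let
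\[
\sigma_{j,s}=\tau_{i(j,1)}+\dots+\tau_{i(j,s)},\qquad\text{so that}\quad\sigma_{j,0}=\sigma_{j,|S_j|}=0 .
\]
Write $|S_j|=3\mu$ and divide $\sigma_{j,0},\dots,\sigma_{j,3\mu-1}$ by $m+1$. The pairs of quotient and remainder are $(0,h)$ for $0\le h\le\mu$, $(h,\mu)$ for $1\le h\le\mu$, and $(h,h)$ for $1\le h<\mu$. These $3\mu$ partial sums are therefore distinct, and they lie in $[0,m(m+2)]$.

With $L=4(m+2)^2$ define, for $i\in U$, $0\le j\le k$ and $1\le s\le|S_j|$,
\begin{align*}
\lambda^0_i&=iL, & \gamma_{j,s}&=(j+1)(3m+1)L+\sigma_{j,s},\\
\lambda^1_i&=iL-\tau_i, & \eta_{j,s}&=\lambda^0_{i(j,s)}+\gamma_{j,s-1}=\lambda^1_{i(j,s)}+\gamma_{j,s},
\end{align*}
where $s$ is read modulo $|S_j|$. All these labels are positive. Each is closer than $L/2$ to a multiple of $L$, and the multiplier is $i$, $(j+1)(3m+1)$ or $i(j,s)+(j+1)(3m+1)$. The multiplier thus identifies the index $i$ of a label $\lambda$, the index $j$ of a label $\gamma$, and both indices of a label $\eta$. Since $\tau_i\ne0$ and the partial sums are distinct, all labels are distinct.

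\emph{The instance.} For each pair $(j,s)$ take two copies $\F^0_{j,s}$ and $\F^1_{j,s}$ of $\F$, and label their elements as follows.
\[
\begin{array}{c|cccc}
 & C & a & b & X\\\hline
\F^0_{j,s} & 0 & \lambda^0_{i(j,s)} & \gamma_{j,s-1} & \eta_{j,s}\\
\F^1_{j,s} & 0 & \lambda^1_{i(j,s)} & \gamma_{j,s} & \eta_{j,s}
\end{array}
\]
The categories are the labels in increasing order, starting with $0$, and the labels themselves form a valuation $\nu$. By Lemma~\ref{lem:obstruction}(iii), every feasible set of either copy has value at least $\eta_{j,s}$. Equality holds in exactly two cases. The set is \emph{active} if it contains $a$ and $b$ and avoids $X$. It is \emph{passive} if it contains exactly one element of $X$ and neither $a$ nor $b$.

For $z\in\{0,1\}^{k+1}$, let $B(z)$ use $Q$ in $\F^{z_j}_{j,s}$ and $P$ in the other copy, for all $(j,s)$. All sets $B(z)$ minimize $\nu$ and have the same size. Each contains every label $\eta_{j,s}$ and every label $\gamma_{j,s}$ once. It contains $\lambda^1_i$ exactly $\sum_{j:\,i\in S_j}z_j$ times, and $\lambda^0_i$ exactly $\sum_{j:\,i\in S_j}(1-z_j)$ times. Hence $N(B(z))=N(R)$ for every cover $z$, where $R=B(z^*)$.

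\emph{Solutions below $R$.} Conversely, let $B$ be feasible with $N(B)\le N(R)$. By Lemma~\ref{lem:val}, $B$ is active or passive in every copy, and each positive label occurs in $B$ as often as in $R$. As $\eta_{j,s}$ occurs once, exactly one copy of the pair $(j,s)$ is active. Let $z_{j,s}\in\{0,1\}$ be its upper index. The label $\gamma_{j,s}$ occurs $z_{j,s}+(1-z_{j,s+1})$ times, and this number is $1$. Thus $z_{j,s}=z_j$ does not depend on $s$. As each $\lambda^1_i$ occurs once, $z$ is a cover. Every pair contributes at least $2r+\kappa$ elements to $B$, so $|B|\ge|R|$. Altogether $N(B)=N(R)$.

\emph{Breaking the tie.} Let $e^*$ be the element $b$ of $\F^1_{0,1}$. We move $e^*$ to a new category of its own, directly worse than its old one. The new outcome $N'$ consists of all entries of $N$ and the additional entry
\[
N^*(B)=|B\cap\{e^*\}|+|\{e\in B: e\text{ has a label larger than }\gamma_{0,1}\}| .
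\]
Let $B$ be feasible with $N(B)\le N(R)$, and let $z$ be the cover found above. Then $e^*\in B$ if and only if $z_0=1$, and so $N^*(B)=N^*(R)-1+z_0$. Every cover $z$ arises in this way, namely from $B(z)$. Consequently, $R$ is dominated with respect to $N'$ if and only if there is a cover with $z_0=0$. The same condition decides \Bound\ for the vector obtained from $N'(R)$ by lowering the additional entry by $1$.
\end{proof}

\section{Interrelation Between Ordinal and Sum Objectives}\label{sec:universal}

A hard efficiency test does not rule out an output-polynomial algorithm, since the hard instances may have large non-dominated sets. We now construct instances whose entire non-dominated set is under control. The starting point is a general multi-objective program
\begin{equation}\label{MOP}\tag{MOP}
\min\ (f_1(z),\dots,f_d(z))\quad\text{s.\,t.}\quad g_1(z)=\dots=g_m(z)=0,\quad z\in\{0,1\}^p ,
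\end{equation}
with $d+m\ge1$. All functions are affine with integer coefficients. The integer $\Delta\ge1$ bounds, for each function, the sum of the absolute values of its coefficients and its constant term. Inequalities can be written in this form with slack variables. We allow $d=0$, in which case a feasible program has one non-dominated point, the empty vector.

\begin{defi}\label{def:rep}
An instance of \eqref{OP}, together with a vector $y^0$, \emph{represents} \eqref{MOP} \emph{with surplus $\sigma$} if the following holds. Its non-dominated points that agree with $y^0$ outside the coordinates $2,\dots,d+1$ are exactly the points $y^0+(0,y,0,\dots,0)$, where $y$ is non-dominated for \eqref{MOP}. There are at most $\sigma$ other non-dominated points.
\end{defi}

\subsection{Choice Systems}

The ground set of a \emph{choice system} is partitioned into non-empty \emph{bundles}. Some bundles are called \emph{alternatives}, and the others are divided into $k$ non-empty \emph{groups}. A feasible set is either a single alternative or a union of one bundle from each group. The system is \emph{uniform} if all feasible sets have the same size.

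\begin{lem}\label{lem:choice}
Let the variables of \eqref{MOP} be split into $k$ non-empty blocks of at most $q$ variables, and put $D=d+2m$. Then \eqref{MOP} is represented with surplus $2m$ by a uniform choice system with $D+1$ categories. The system has $k$ groups of at most $2^q$ bundles, $2m$ alternatives and at most $2kD\Delta(2^q+2m)$ elements. It can be constructed in time polynomial in this number.
\end{lem}
\begin{proof}
Let $\varphi=(\varphi_1,\dots,\varphi_D)=(f_1,\dots,f_d,g_1,\dots,g_m,-g_1,\dots,-g_m)$. Then $|\varphi_i(z)|\le\Delta$, and $z$ is infeasible if and only if $\varphi_i(z)\ge1$ for some $i>d$. Write $\varphi(z)=\sum_{j=1}^k\varphi^j(z^j)$, where $z^j$ is the $j$-th block and the constant terms belong to $\varphi^1$. The entries of $\varphi^j(z^j)$ also lie in $[-\Delta,\Delta]$. Put
\[
\beta=\bigl(2D,\ 2D-1,\ 2D-3,\ \dots,\ 3,\ 1\bigr)\cdot\Delta\in\mathbb{Z}^{D+1},\qquad y^0=k\beta .
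\]
For every integer vector $v\in[-\Delta,\Delta]^D$, both $\beta+(0,v)$ and $y^0+(0,v)$ are non-negative and non-increasing. They are therefore outcomes of suitable sets.

Group $j$ gets one bundle for each assignment of $z^j$, with outcome $\beta+(0,\varphi^j(z^j))$. The feasible set that belongs to $z$ then has outcome $y^0+(0,\varphi(z))$. For each $i>d$ we add an alternative with outcome $y^0+(0,v^i)$, where $v^i$ has entry $1$ in position $i$ and $-\Delta$ elsewhere. All feasible sets have $2kD\Delta$ elements.

If $z$ is infeasible, then $v^i\le\varphi(z)$ for some $i>d$. Its outcome is thus dominated by, or equal to, that of an alternative. If $z$ is feasible, then $\varphi(z)=(f(z),0,\dots,0)$. It cannot be dominated by an alternative or by an infeasible assignment, since these have a positive entry in a position $i>d$. Among feasible assignments, dominance coincides with Pareto dominance for $f$.
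\end{proof}

\subsection{Realization by Parallel Extensions and 2-Sums}

We now build choice systems out of an arbitrary non-matroidal system. A 2-sum at the element $x$ of Lemma~\ref{lem:obstruction} has the effect of replacing one element by two.

\begin{theorem}\label{thm:universal}
Let $\F$ be a fixed non-matroidal system. Every program \eqref{MOP} is represented with surplus $2m+1$ by a system that arises from copies of $\F$ by parallel extensions and 2-sums. It has $d+2m+2$ categories and $O(p\Delta(d+m)^2)$ elements, and it can be constructed in time polynomial in $p$, $d$, $m$ and $\Delta$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:choice} with $k=p$ and $q=1$, and add one new element of category $1$ to all feasible sets. Call the resulting system $\G^*$.

To \emph{subdivide} an element means to replace it by two new elements in every feasible set that contains it. The system $\G^*$ arises from $\{\{a,b\}\}$ by parallel extensions and subdivisions, as follows. The element $b$ is kept as the added element. The element $a$ receives one parallel copy for each alternative and is then subdivided into $k$ elements. Each of these is extended to one parallel element per bundle of its group. Finally, every element that stands for a bundle is subdivided into that bundle. Each step adds one element, and at all times every element lies in a feasible set.

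We follow these steps with a second system. We say that $\HH$ \emph{simulates} $\G$ if $E(\HH)$ is a disjoint union $E(\G)\cup C^*\cup Z$ and there is an integer $\rho$ with the following properties.
\begin{enumerate}
\item[(S1)] Every $H\in\HH$ has at least $\rho$ elements. Some $H_0\in\HH$ satisfies $H_0\subseteq C^*\cup Z$, $|H_0|=\rho$ and $|H_0\cap Z|=1$.
\item[(S2)] Every $H\in\HH$ disjoint from $Z$ contains some $G\in\G$ with $|H|\ge\rho+\kappa(|G|-1)$.
\item[(S3)] For every $G\in\G$ there is an $H_G\in\HH$ with $G\subseteq H_G\subseteq G\cup C^*$ and $|H_G|=\rho+\kappa(|G|-1)$.
\end{enumerate}
By Lemma~\ref{lem:obstruction}, $\F$ simulates $\{\{a,b\}\}$, with $C^*=C$, $Z=X$, $\rho=r$, $H_0=P$ and $H_{\{a,b\}}=Q$. A parallel extension of $\G$ at $e$ is simulated by the parallel extension of $\HH$ at $e$, since $e$ can be replaced by $e'$ in (S2) and (S3).

Suppose that $e\in E(\G)$ is subdivided. We form the 2-sum of $\HH$ at $e$ with a new copy of $\F$ at $x$. This is allowed, because $e$ lies in some $H_G$ but not in $H_0$, and $x$ lies in $P$ but not in $Q$. The elements $a,b$ of the new copy serve as the two new elements of $\G$. We add $C$ to $C^*$, add $X-x$ to $Z$, and put $\rho'=\rho+r-1$. A feasible set of the 2-sum comes from some $H\in\HH$ and $B\in\F$ and has $|H|+|B|-1$ elements. Hence (S1) holds with the set $(H_0\cup P)-x$.

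For (S2), let the new set avoid the new $Z$. Then $H$ avoids the old $Z$, so it contains a set $G$ as in (S2). If $e\notin G$, we keep $G$ and use $|B|\ge r$. If $e\in G$, then $e\in H$ and hence $x\notin B$. Thus $B$ avoids $X$, contains $a$ and $b$, and has at least $r+\kappa$ elements. The new set therefore contains $G-e+a+b$ and has at least $\rho'+\kappa|G|$ elements, as required. For (S3), we take $(H_G\cup Q)-e$ if $e\in G$, and $(H_G\cup P)-x$ otherwise.

In the end some $\HH$ simulates $\G^*$, and it has $O(|E(\G^*)|)$ elements. We give $C^*$ category $1$ and put $Z$ into a new worst category. By (S1), every feasible set that meets $Z$ has outcome at least $N(H_0)=(\rho,1,\dots,1)$. These sets contribute at most one non-dominated point, and they dominate no set that avoids $Z$. By (S2), every feasible set that avoids $Z$ has outcome at least $N(H_G)$ for some $G\in\G^*$. All members of $\G^*$ have the same size, so the same is true of the sets $H_G$. Moreover, $H_G$ and $G$ have the same tail counts for $t\ge2$. The non-dominated points with last entry $0$ are thus those of the choice system, with another constant in the first coordinate.
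\end{proof}

\subsection{Algorithmic Consequences}\label{sec:conseq}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Consider a 3-SAT formula with $M$ clauses. We write a clause $\ell_1\vee\ell_2\vee\ell_3$ as the equation $\ell_1+\ell_2+\ell_3+s+s'-3=0$, where $s,s'$ are new binary variables and a negated variable $z$ is read as $1-z$. This gives a program \eqref{MOP} with $d=0$, $m=M$, $p\le5M$ and $\Delta=8$. Theorem~\ref{thm:universal} yields an instance in $\CC$ of polynomial size with $|\Ynd|\le2M+2$. The formula is satisfiable if and only if $y^0\in\Ynd$. An output-polynomial algorithm would thus decide 3-SAT in polynomial time. An output-quasi-polynomial algorithm would decide it in quasi-polynomial time, contrary to ETH.

Now fix $K\ge4$ and put $m=\lfloor(K-2)/2\rfloor\ge K/5$. Split the equations into $m$ batches of at most $\lceil M/m\rceil$ equations. Replace each batch $g_0,g_1,\dots$ by the single equation $\sum_i4^ig_i(z)=0$. This is equivalent because $|g_i(z)|\le3$, and it gives $\Delta=O(4^{M/m})$. The instance of Theorem~\ref{thm:universal} now has at most $K$ categories, at most $K$ non-dominated points and $O(M4^{M/m})$ elements. Let its construction take time $O(n^{c_0})$, where $c_0$ does not depend on $K$. Together with an algorithm of running time $O((n+|\Ynd|)^{cK})$, we decide the formula in time
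\[
\bigl(2^{10c_0M/K}+2^{10cM}\bigr)\,M^{O(1)} .
\]
If $c<\delta/10$, this contradicts ETH for every $K>K_0=10c_0/\delta$. We also require $c<1/K_0$. For $K\le K_0$ the assumed running time is then sublinear in $n+|\Ynd|$, which does not suffice to read the categories.
\end{proof}

The classical network problems need not be closed under 2-sums, but they contain choice systems directly.

\begin{kor}\label{kor:classical}
The conclusions of Theorem~\ref{thm:main}(b) and (c) hold for each of the following feasible sets: $s$--$t$ paths in acyclic digraphs, perfect matchings in bipartite graphs, spanning arborescences, and $s$--$t$ cuts in multigraphs.
\end{kor}
\begin{proof}
Direct sums are obtained by series composition, by disjoint union, by identifying the roots, and by identifying the terminals, respectively. Non-matroidal members are two disjoint paths of length two, the 4-cycle, Example~\ref{ex:arb}, and two double edges in series. This gives (b).

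For (c) it suffices to realize the choice system of Lemma~\ref{lem:choice} and to repeat the preceding proof. Draw each bundle as a directed path. Join the bundles of a group in parallel, join the groups in series between $s$ and $t$, and add the alternatives as further $s$--$t$ paths. The $s$--$t$ paths are exactly the feasible sets. If series and parallel composition are interchanged, the feasible sets become the minimal $s$--$t$ cuts.

For matchings, take a vertex $v^+$ for each $v\ne t$ and a vertex $v^-$ for each $v\ne s$. Replace each arc $uv$ by an edge $u^+v^-$, and add an edge $v^+v^-$ of category $1$ for each inner vertex $v$. Since the digraph is acyclic, perfect matchings correspond to $s$--$t$ paths. For arborescences, add an arc of category $1$ from $t$ to each inner vertex. Every spanning arborescence rooted at $s$ contains an $s$--$t$ path of old arcs, and every such path can be completed by new arcs alone. In both cases $N_1$ is constant, and the minimal vectors $(N_2,\dots,N_K)$ are those of the choice system.
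\end{proof}

All $s$--$t$ paths in these instances have the same number of arcs. The corollary therefore does not depend on how paths of different lengths are compared, and it applies to the model of \citet{Schaefer20}.

\section{The Role of the Closure Assumptions}\label{sec:closure}

We give two algorithms for non-matroidal classes. The first shows that Theorem~\ref{thm:main}(b) fails without direct sums, unless NP has quasi-polynomial algorithms. The second shows that, under ETH, direct sums cannot replace the operations in Theorem~\ref{thm:main}(c).

\subsection{Global Cuts}

Here we also allow a sum objective $w\colon E\to\mathbb{Z}_{\ge0}$, as in \citet{KSS21}. Efficiency then refers to the outcome $(w(B),N(B))$. The next lemma holds for every set system. It records the categories of a solution only at positions that are powers of two, a device known from minimum-norm optimization \citep{CS19}. Its use for cuts follows \citet{AZ06}, who treat sum objectives by means of near-minimum cuts.

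\begin{lem}\label{lem:approx}
From $o$ and $w$ one can compute $n^{O(\log n)}$ positive weight functions on $E$ with the following property. For every set system $\F$ on $E$ and every efficient $B\in\F$, one of these functions, $\omega$, satisfies $\omega(B)\le\alpha\min_{B'\in\F}\omega(B')$, where $\alpha=2\lfloor\log_2n\rfloor+6$.
\end{lem}
\begin{proof}
Let $J=\lfloor\log_2n\rfloor+1$ and $\theta_j=o_{[2^j]}(B)$ for $j=0,\dots,J$. Note that $\theta_J=0$. If $w(B)>0$, choose $W$ of the form $2^iw(e)$, with $e\in E$ and $0\le i\le J$, such that $w(B)\le W<2w(B)$. A heaviest element $e$ of $B$ admits such a choice. If $w(B)=0$, put $W=1$. Define
\[
\omega(e)=\frac{w(e)}{W}+\sum_{j:\ o(e)>\theta_j}2^{-j} .
\]
This function is positive, and there are $n^{O(\log n)}$ possibilities for $(W,\theta_0,\dots,\theta_J)$. Fewer than $2^j$ elements of $B$ have a category above $\theta_j$. Hence $\omega(B)\le J+2=\alpha/2$.

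Let $B'$ be feasible. If it has the same outcome as $B$, then $\omega(B')=\omega(B)$. Otherwise, efficiency of $B$ and \eqref{eq:sorted} leave two cases. If $w(B')>w(B)$, then $w(B')>W/2$. If $o_{[i]}(B')>o_{[i]}(B)$ for some $i\le n$, choose $j$ with $2^{j-1}<i\le2^j$. Then $\theta_j\le o_{[i]}(B)$, so $B'$ has at least $i$ elements above $\theta_j$. In both cases $\omega(B')>1/2$.
\end{proof}

\begin{theorem}\label{thm:cuts}
Let the feasible sets be the global cuts of a connected multigraph with $n$ edges.
\begin{enumerate}
\item[(a)] For one ordinal objective and one non-negative sum objective there are $n^{O(\log n)}$ efficient cuts. They can be listed in time $n^{O(\log n)}$, up to a factor polynomial in the encoding length of $w$.
\item[(b)] Even without a sum objective, there are arbitrarily large instances with $|\Ynd|=n^{\Omega(\log n)}$. Under ETH, \Enum\ cannot be solved in time $(n+|\Ynd|)^{o(\log n)}$.
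\end{enumerate}
\end{theorem}
\begin{proof}
(a) Consider a connected graph with $v\le n+1$ vertices and positive weights, and an integer $\alpha\ge1$. It has $v^{O(\alpha)}$ cuts whose weight is at most $\alpha$ times the minimum \citep{KS96}. Its cuts can be listed in order of weight with polynomial delay \citep{VY92}. We list these near-minimum cuts for each function of Lemma~\ref{lem:approx}. The combined list contains all efficient cuts, and pairwise comparisons remove the others.

(b) We place a choice system with $k\ge2$ groups and $K$ categories on parallel paths. Graphs of this shape also give lower bounds for sum objectives \citep{BCX23}. For group $j$ take a path between two vertices $s$ and $t$, with one \emph{link} per bundle. A link is a set of parallel edges. It consists of the elements of its bundle and of $2^{j-1}$ extra edges of category $K+k+1-j$. For each alternative, join a new vertex to $s$ by one link. This link consists of the alternative and of $2^{j-1}$ extra edges of category $K+k+1-j$ for every $j=1,\dots,k$.

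A minimal cut is of one of three kinds: one link from each path, the link of an alternative, or two links of the same path. The first two kinds are the feasible sets of the choice system, each with the same numbers of extra edges. Their tail count at category $K+k+1-j$ is $2^j-1$. Two links of path $j$ have tail count $2^j$ there. Such a cut neither dominates a cut of the first two kinds nor has the same outcome. Hence $\Ynd$ consists of a translate of the non-dominated set of the choice system and of at most $k\ell^2$ further points, where $\ell$ bounds the number of bundles in a group.

Apply Lemma~\ref{lem:choice} with $k=q=\lceil\sqrt p\,\rceil$. If $d$, $m$ and $\Delta$ are polynomial in $p$, then the graph has $n=2^{\Theta(\sqrt p)}$ edges, and it represents \eqref{MOP} with surplus $2^{O(\sqrt p)}$. The program with objectives $z_1,-z_1,\dots,z_p,-z_p$ and no equations gives $2^p=n^{\Omega(\log n)}$ non-dominated points. The first program of Section~\ref{sec:conseq} gives $n+|\Ynd|=2^{O(\sqrt M)}$. An algorithm with the stated running time would then decide 3-SAT in time $2^{o(M)}$.
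\end{proof}

\subsection{Direct Sums of the Smallest Non-matroidal System}

Let $\mathcal{D}=\{\{x\},\{a,b\}\}$. By Theorem~\ref{thm:direct}, \Eff\ is coNP-complete on direct sums of copies of $\mathcal{D}$. Nevertheless, the whole non-dominated set can be listed with quasi-polynomial overhead.

\begin{theorem}\label{thm:D}
On direct sums of copies of $\mathcal{D}$, \Enum\ can be solved in time $n^{O((1+\log|\Ynd|)^4)}$.
\end{theorem}
\begin{proof}
In copy $g$, let $i_g\le j_g$ be the categories of $a$ and $b$, and let $k_g$ be the category of $x$. If $k_g\le j_g$, then $\{x\}$ dominates $\{a,b\}$ and the copy can be fixed. So assume $j_g<k_g$ for all $g$, and put $v_g=N(\{x\})-N(\{a,b\})$. Write $g\sqsubseteq h$ if $i_g\ge i_h$, $j_g\ge j_h$ and $k_g\le k_h$, where copies with equal triples are ordered by their index. This is a partial order, and $g\sqsubseteq h$ implies $v_g\le v_h$.

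Partition the copies into a minimum number $\chi$ of chains, which takes polynomial time. Moving the use of $x$ to an earlier copy of a chain does not increase any tail count. Every non-dominated point is thus attained by a solution that uses $x$ on an initial segment of each chain. We list these at most $(n+1)^\chi$ solutions and discard the dominated ones. It remains to show that $\chi\ge m^4$ implies $|\Ynd|\ge2^m$, because then $\chi<(1+\log_2|\Ynd|)^4$.

For this it suffices to find $m$ copies with linearly independent vectors $v_g$, and a valuation with $\nu_1>0$, such that
\begin{equation}\label{eq:tie}
\nu_{k_g}=\nu_{i_g}+\nu_{j_g}\qquad\text{for each of these copies.}
\end{equation}
Indeed, fix a $\nu$-minimal set in every other copy. By Lemma~\ref{lem:val}, all $2^m$ completions are efficient, and their outcomes are distinct.

By Dilworth's theorem there is an antichain of $m^4$ copies. Among their intervals $(j_g,k_g]$, either $m$ are pairwise disjoint or $m^3$ have a common point. Among the latter, either $m$ have the same $k_g$ or $m^2$ have distinct $k_g$. This gives three cases. In each of them we renumber the chosen copies as $1,\dots,m$, and we fill in unspecified values of $\nu$ so that it is strictly increasing.

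\emph{Case 1: the intervals are disjoint.} Define $\nu$ from left to right, starting with $\nu_1=1$. When $j_g$ is reached, $\nu_{i_g}$ is already known, and we let $\nu$ grow by $\nu_{i_g}$ over $(j_g,k_g]$. This gives \eqref{eq:tie}. The $v_g$ are independent, since their last non-zero entries have the distinct indices $k_g$.

\emph{Case 2: all $k_g$ equal $k$.} As the copies are incomparable, we may assume $i_m<\dots<i_1\le j_1<\dots<j_m<k$. Put $\nu_t=t$ for $t\le j_1$, $\nu_{j_g}=i_1+j_1-i_g$, and $\nu_k=i_1+j_1$. These values increase with the category and satisfy \eqref{eq:tie}. The $v_g$ are independent, since category $j_g$ occurs in no other chosen copy.

\emph{Case 3: $m^2$ intervals with distinct $k_g$ have a common point.} Then $J=\max_gj_g$ is smaller than every $k_g$. Order the copies by increasing $k_g$. By the Erd\H{o}s--Szekeres theorem, there is a subsequence of length $m$ along which $j_g$ is strictly increasing or non-increasing. We choose $1\le\nu_1<\dots<\nu_J<2$ such that $s_g=\nu_{i_g}+\nu_{j_g}$ strictly increases along this subsequence. If $j_g$ is strictly increasing, $\nu_t=1+3^{t-J-1}$ does this. Otherwise, incomparability gives $i_1<\dots<i_m\le j_m\le\dots\le j_1$. We then start with $\nu_1=1$ and use increments $1/(2K)$ up to category $i_m$ and $1/(2K^2)$ afterwards. In both situations we put $\nu_{k_g}=s_g\ge2$, which gives \eqref{eq:tie}. Independence follows as in Case 1.
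\end{proof}

\section{Conclusion}\label{sec:concl}

With arbitrarily many categories, the difficulty of an ordinal objective is decided by the feasible set. On a matroid it is as easy as one sum objective. One non-matroidal system makes the efficiency test hard as soon as direct sums are allowed. With parallel extensions and 2-sums, one ordinal objective can express any number of sum objectives with unary coefficients. Global cuts, which lack these closure properties, lie between the two extremes.

We have not classified \Enum\ for classes that are closed under direct sums only. Theorem~\ref{thm:D} shows that such a classification must differ from Theorem~\ref{thm:main}(c), and we do not know whether its running time can be made output-polynomial. Knapsack constraints are not closed under direct sums, so our results do not decide the ordinal knapsack problem with unbounded $K$.

\end{document}
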